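# SHARP ORDERS OF APPROXIMATION BY PIECEWISE CONSTANT CONTROLS FOR FORWARD AND BACKWARD SYSTEMS

Claude

*Autonomous unpublished manuscript*

We study the control of a decoupled forward and backward stochastic differential equation whose running cost depends on the backward state. We estimate the loss incurred when the control may change only at $N$ equally spaced times. Suppose that the control domain is compact and that the data are Lipschitz in the state and the control and $1/2$-Hölder in time. Then the loss is $O(N^{-1/4})$, and it is $O(N^{-1/3})$ if the diffusion coefficient is not controlled. Both orders are exact in the worst case over these classes, already for linear systems whose Hamiltonian is affine in the control. They cannot be improved by letting the constant depend on the problem.

*Key words and phrases:* forward and backward stochastic differential equation, optimal control, piecewise constant control, rate of convergence, lower bound.

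## 1. Introduction

This paper concerns the controlled forward and backward system

$$
\begin{aligned}
dx_t&=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t, & &x_0\ \text{given},\\
dy_t&=-f(t,x_t,y_t,z_t,v_t)\,dt+z_t\,dW_t, & &y_T=\varphi(x_T),
\end{aligned}\tag{1}
$$

driven by a Brownian motion $W$, together with the cost

$$
J(v)=\mathbf E\Big[g(x_T)+h(y_0)+\int_0^T l(t,x_t,y_t,z_t,v_t)\,dt\Big].\tag{2}
$$

Let $V$ be the infimum of $J$ over all admissible controls. Let $V_N$ be its infimum over the controls that are constant on each of $N$ equal subintervals of $[0,T]$.

Maximum principles for such systems go back to Peng [11] and Xu [13]. Bahlali [1] treated the general cost (2), with a convex control domain and with data having bounded continuous first derivatives. His necessary condition takes the global form when the Hamiltonian is concave in the control, and his sufficient condition asks for concavity in the state as well. Nonconvex domains were later treated by Yong [14] and Hu [4]. A dynamic programming approach for vector-valued backward equations is given by İşeri and Zhang [5].

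The results of [1] are qualitative. The stability estimate on which they rest shows that $J$ is continuous in $L^2$, and hence that $V_N\to V$, but it gives no rate. For forward systems with Lipschitz data, Krylov [8] proved the order $N^{-1/6}$, and Jakobsen, Picarelli, and Reisinger [6] improved it to $N^{-1/4}$. For a scalar recursive criterion, Dumitrescu, Reisinger, and Zhang [3] proved the convergence of schemes based on piecewise constant controls. We know of no earlier rate for the general cost (2).

We determine how far the convergence $V_N\to V$ can be quantified in the setting of [1]. To that setting we add compactness of the control domain and $1/2$-Hölder continuity in time. The worst case of $V_N-V$ is then of exact order

$$
N^{-1/4}\ \text{ in general},\qquad N^{-1/3}\ \text{ if }\sigma\text{ does not depend on }v.
$$

Thus the order of [6] extends to (1), (2) in all dimensions, and for this problem it is optimal. The lower bounds are attained by linear systems that satisfy the hypotheses of the global necessary condition of [1]. In the example of order $1/4$, the concavity needed for the sufficient condition fails, on the region visited by the trajectories, only through one term of amplitude $O(N^{-1/4})$.

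All our examples use the dependence of $l$ on $y$, and their second derivatives are not uniformly bounded. They therefore say nothing about forward systems, or about classes of data with bounded second derivatives.

For the upper bounds we regard $z$ as a second control, as in Kohlmann and Zhou [7] and Yong [14]. We show that any pair $(z,v)$ can be replaced, with error $O(\varepsilon)$, by a step process with $O(\varepsilon^{-2})$ jumps, although $z$ is only square integrable in time. The construction borrows two known ideas. One is smoothing with frozen coefficients, which is dual to Krylov's shaking of the coefficients [9]. The other is the recovery of a Markov strategy from an occupation measure; see Rost [12], Bhatt and Borkar [2], and Kurtz and Stockbridge [10]. With exponential holding times and a kernel with exponential tails, they combine into an exact identity.

For the lower bounds we use a cost that oscillates on a small scale $\eta$. The backward state can avoid its crests by about $\eta^{-2}$ very short bursts of volatility. A piecewise constant control must pay for a whole time step at each burst.

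Section 2 gives the assumptions, and Section 3 constructs the step process. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 shows that the order $1/4$ persists when no coefficient depends on $z$. Section 7 passes from families of examples to a single problem.

## 2. Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion, $(\mathcal F_t)$ its augmented natural filtration, and $U\subset\mathbf R^k$ a nonempty compact set. The processes $x,y,z$ take values in $\mathbf R^n,\mathbf R^m,\mathbf R^{m\times d}$. For $N\ge1$ put $\delta=T/N$ and $t_i=i\delta$.

**Definition 1.** We write $\mathcal U$ for the set of progressively measurable $U$-valued processes. We write $\mathcal U_N$ for the set of $v\in\mathcal U$ such that $v_t=v_{t_i}$ on each $[t_i,t_{i+1})$. Thus $V=\inf_{\mathcal U}J$ and $V_N=\inf_{\mathcal U_N}J$.

The value $v_{t_i}$ may depend on the whole past of $W$. Our lower bounds therefore also apply to controls that use only discrete observations.

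Fix $L$ such that $|x_0|\le L$ and $|v|\le L$ on $U$. We assume that each function $F$ among $b,\sigma,f,l,g,h,\varphi$, regarded as a function of $(t,x,y,z,v)$, satisfies

$$
F(t,\cdot)\ \text{is Lipschitz with constant }L,\qquad |F(t,0,0,0,v)|\le L,\tag{3}
$$

$$
|F(t,x,y,z,v)-F(s,x,y,z,v)|\le L|t-s|^{1/2}(1+|x|+|y|+|z|).\tag{4}
$$

In Sections 2–4, constants $C$ depend only on $L$, $T$, and the dimensions, and $C_p$ may also depend on $p$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. By the standard theory [15, Chapters 3 and 4], system (1) has a unique solution for every $v\in\mathcal U$, and

$$
\mathbf E\Big[\sup_t|x_t|^p+\sup_t|y_t|^p+\Big(\int_0^T|z_t|^2dt\Big)^{p/2}\Big]\le C_p,\qquad p\ge2.\tag{5}
$$

We call a problem *smooth* if (3) and (4) hold, $U$ is convex, and all the data are of class $C^\infty$. A smooth problem satisfies the standing hypotheses of [1]. The Hamiltonian of [1], with its two backward adjoint processes merged, is

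$$
H=-l-b\cdot p-\sigma\cdot P-f\cdot q .
$$

## 3. Preliminary results

We extend $W$ to $[0,\infty)$. A *randomized space* is the product of $\Omega$ with an auxiliary probability space. Its filtration $(\mathcal G_t)$ is generated by $W$ and by all the auxiliary variables, which are known at time $0$.

**Definition 2.** An *approximate solution* is a quadruple $(X,Y,Z,u)$ of square integrable progressive processes on a randomized space, with $u$ valued in $U$, such that on $[0,T]$

$$
\begin{aligned}
dX_t&=[b(t,X_t,u_t)+e^b_t]\,dt+[\sigma(t,X_t,u_t)+e^\sigma_t]\,dW_t,\\
dY_t&=-[f(t,X_t,Y_t,Z_t,u_t)+e^f_t]\,dt+Z_t\,dW_t
\end{aligned}
$$

for some progressive processes $e^b,e^\sigma,e^f$. Its cost $\widehat J$ is the right side of (2) evaluated at $(X,Y,Z,u)$. Its residual $R\ge0$ is given by

$$
R^2=|X_0-x_0|^2+|Y_T-\varphi(X_T)|^2+\Big(\int_0^T(|e^b_t|+|e^f_t|)\,dt\Big)^2+\int_0^T|e^\sigma_t|^2dt,
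$$

and we require $\|R\|_2<\infty$.

**Lemma 1.** *If the control of an approximate solution is constant on each $[t_i,t_{i+1})$, then $V_N\le\widehat J+C\|R\|_2$.*

*Proof.* Suppose first that there are no auxiliary variables. Then $u\in\mathcal U_N$. Let $(x,y,z)$ solve (1) with this control. The stability estimates for Lipschitz forward and backward equations [15, Chapters 3 and 4] give $\mathbf E\sup_t|x_t-X_t|^2\le C\,\mathbf ER^2$ and

$$
\mathbf E\Big[\sup_t|y_t-Y_t|^2+\int_0^T|z_t-Z_t|^2dt\Big]
\le C\,\mathbf E\Big[|Y_T-\varphi(x_T)|^2+\Big(\int_0^T(|x_t-X_t|+|e^f_t|)\,dt\Big)^2\Big].
$$

The right side is at most $C\,\mathbf ER^2$. By (3), $V_N\le J(u)\le\widehat J+C\|R\|_2$.

In general, we apply this inequality for almost every fixed value of the auxiliary variables. We then integrate and use the Jensen inequality. Lemma 1 is proved.

The next lemma concerns a general Itô process in $\mathbf R^D$. Let $\rho$ be the probability density on $\mathbf R^D$ proportional to $\exp(-\sqrt{1+|s|^2})$. It has moments of all orders. Both $|\nabla\rho|$ and the operator norm of $\nabla^2\rho$ are bounded by $\rho$.

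**Lemma 2.** *Let $\theta$ be a progressive process with values in a closed subset of a Euclidean space. Let*

$$
dS_t=B(\theta_t)\,dt+\Sigma(\theta_t)\,dW_t,\qquad 0\le t\le T,
$$

*where $S_0$ is deterministic and $B,\Sigma$ are Borel. Let $\lambda>0$ be a Borel function such that $|B|+|\Sigma|^2\le\lambda$ and $\mathbf E\int_0^T\lambda(\theta_t)\,dt<\infty$.*

*Then a randomized space carries a finite stopping time $\zeta$, an adapted right-continuous process $(\hat\theta,\hat S)$ on $[0,\zeta)$ consisting of a finite random number $K$ of constant pieces, and a process $S'$ satisfying*

$$
dS'_t=B(\hat\theta_t)\,dt+\Sigma(\hat\theta_t)\,dW_t,\qquad 0\le t\le\zeta,
$$

*with the following properties.*

(a) *$S'_0$ has density $\rho_0=\rho(\cdot-S_0)$, and $S'_\zeta$ has density $\rho_T=\mathbf E\rho(\cdot-S_T)$.*

(b) *For every Borel function $F\ge0$,*

$$
\mathbf E\int_0^\zeta F(\hat\theta_t,\hat S_t,S'_t-\hat S_t)\,dt=\mathbf E\int_0^T\!\!\int F(\theta_t,S_t,s)\rho(s)\,ds\,dt .
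$$

(c) *With $\Pi=\int_0^\zeta\lambda(\hat\theta_t)\,dt$, we have $\|K\|_2\le\|\Pi\|_2+(\mathbf E\Pi)^{1/2}$.*

*Proof.* Let $\mu$ be the image of $dt\otimes\mathbf P$ under $(t,\omega)\mapsto(\theta_t,S_t)$. We call a point $e=(\theta,S)$ a label, and we write $B,\Sigma,\lambda$ for the values of these functions at $\theta$. Put

$$
\mathcal L_e=B\cdot\nabla+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2),\qquad
r_e(s)=\big((\lambda-\mathcal L_e^*)\rho\big)(s-S).
$$

The operator $\mathcal L_e$ has constant coefficients, and $\mathcal L_e^*$ is its formal adjoint. Since $|\mathcal L_e^*\rho|\le\lambda\rho$, we have $r_e\ge0$.

The Itô formula for $\rho(s-S_t)$ gives $\rho_T(s)-\rho_0(s)=\int(\mathcal L_e^*\rho)(s-S)\,\mu(de)$. Hence

$$
\pi(s):=\rho_T(s)+\int r_e(s)\,\mu(de)=\rho_0(s)+\int\lambda\rho(s-S)\,\mu(de).\tag{6}
$$

The function $\pi$ is positive, finite, and integrable.

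A *move* from $s$ with label $e$ follows the process $s+Bt+\Sigma W_t$ for an independent exponential time of rate $\lambda$. Put

$$
G_eF(s)=\int_0^\infty \exp(-\lambda t)\,\mathbf EF(s+Bt+\Sigma W_t)\,dt .
$$

The expected integral of $F$ along the move is $G_eF(s)$. The expected value of $F$ at its end is $\lambda G_eF(s)$. For $F\in C_c^\infty$, the function $G_eF$ is bounded together with its derivatives, and $(\lambda-\mathcal L_e)G_eF=F$. Integration by parts gives

$$
\int r_e(s)\,G_eF(s)\,ds=\int\rho(s-S)F(s)\,ds.\tag{7}
$$

This equality of finite measures extends to all Borel $F\ge0$.

We now define a Markov chain. Draw $s_0$ with density $\rho_0$. At $s_j$, either stop, with probability $\rho_T(s_j)/\pi(s_j)$, or choose a label in $de$, with probability $r_e(s_j)\mu(de)/\pi(s_j)$. In the second case, make a move with this label and call its endpoint $s_{j+1}$.

The moves use successive increments of $W$. The choices are made with independent auxiliary uniform variables. The $j$th move lasts $\mathsf e_j/\lambda$, where the $\mathsf e_j$ are independent auxiliary standard exponential variables. Let $K$ be the number of moves and $\zeta$ their total duration. Let $S'$ be the concatenated path and $(\hat\theta,\hat S)$ the current label.

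Let $\nu_j$ be the law of $s_j$ restricted to $\{K\ge j\}$, and let $Q$ be the sub-Markov kernel of the chain. By (7) and (6),

$$
(\pi\,ds)\,Q=(\pi-\rho_0)\,ds.
$$

Since $\nu_0=\rho_0\,ds$ and $\nu_{j+1}=\nu_jQ$, induction gives $\sum_{j\le i}\nu_j\le\pi\,ds$ for every $i$. In particular, $\mathbf EK<\infty$.

The law of $s_K$ is $(\rho_T/\pi)\sum_j\nu_j$. It is a probability measure dominated by the probability measure $\rho_T\,ds$, so the two coincide. This proves (a). As $\rho_T>0$, it also shows that $\sum_j\nu_j=\pi\,ds$. Summing over the moves and using (7), we obtain (b).

Finally, $\Pi=\sum_{j\le K}\mathsf e_j$. The event $\{K\ge j\}$ is determined by $W$, the uniform variables, and $\mathsf e_1,\dots,\mathsf e_{j-1}$. Hence $\Pi-K=\sum_j1_{\{K\ge j\}}(\mathsf e_j-1)$ is a sum of martingale differences, and

$$
\mathbf E(\Pi-K)^2=\mathbf EK=\mathbf E\Pi .
$$

This gives (c). Lemma 2 is proved.

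**Lemma 3.** *For every $v\in\mathcal U$ and $\varepsilon\in(0,1]$ there is an approximate solution whose control is a right-continuous step process with at most $K$ jumps, where*

$$
\|K\|_2\le C\varepsilon^{-2},\qquad\|R\|_2\le C\varepsilon,\qquad\widehat J\le J(v)+C\varepsilon .
$$

*Proof.* Put $\theta_t=(t,x_t,y_t,z_t,v_t)$ and $w(\theta)=1+|x|^2+|y|^2+|z|^2$. We apply Lemma 2 to

$$
S_t=\Big(\frac t{\varepsilon^2},\ \frac{x_t}\varepsilon,\ \frac{y_t}\varepsilon,\ \int_0^tw(\theta_s)\,ds\Big).
$$

By (3), we may take $\lambda=C\varepsilon^{-2}w$. Write

$$
\hat\theta_t=(\hat t_t,\hat x_t,\hat y_t,Z_t,u_t),\qquad
S'_t=\Big(\frac{\tau_0+t}{\varepsilon^2},\ \frac{X_t}\varepsilon,\ \frac{Y_t}\varepsilon,\ a_0+\int_0^tw(\hat\theta_s)\,ds\Big).
$$

On $[0,\zeta]$ we then have

$$
dX_t=b(\hat\theta_t)\,dt+\sigma(\hat\theta_t)\,dW_t,\qquad dY_t=-f(\hat\theta_t)\,dt+Z_t\,dW_t .
$$

From time $\zeta$ on, we keep $X$ and $Y$ constant, put $Z=0$, and let $u$ be a fixed point of $U$. Thus $u$ has at most $K$ jumps.

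*The endpoints.* By (a), $S'_0$ and $S'_\zeta$ are distributed as $S_0$ and $S_T$ plus an independent vector of density $\rho$. Together with (5) and $y_T=\varphi(x_T)$, this gives

$$
\|\tau_0\|_p+\|\zeta-T\|_p\le C_p\varepsilon^2,\qquad\Big\|\int_0^\zeta w(\hat\theta_t)\,dt\Big\|_p\le C_p,\tag{8}
$$

$$
\|X_0-x_0\|_p+\|Y_0-y_0\|_p+\|Y_\zeta-\varphi(X_\zeta)\|_p+|\mathbf Eg(X_\zeta)-\mathbf Eg(x_T)|\le C_p\varepsilon.\tag{9}
$$

The bound on $K$ follows from (8) and (c).

The coefficients at $\hat\theta_t$, and $Z_t$ itself, are bounded by $Cw(\hat\theta_t)^{1/2}$. By (8), (9), and the Burkholder–Davis–Gundy inequality, the variable $\Theta=1+\sup_t|X_t|+\sup_t|Y_t|$ satisfies $\|\Theta\|_p\le C_p$.

*The coefficients.* For $t<\zeta$ put

$$
\Delta_t^2=|t-\hat t_t|\,w(\hat\theta_t)+|X_t-\hat x_t|^2+|Y_t-\hat y_t|^2 .
$$

The first three blocks of $\hat S_t$ are $\hat t_t/\varepsilon^2$, $\hat x_t/\varepsilon$, and $\hat y_t/\varepsilon$. Therefore

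$$
\Delta_t^2\le\big(|\tau_0|+\varepsilon^2|S'_t-\hat S_t|\big)w(\hat\theta_t)+\varepsilon^2|S'_t-\hat S_t|^2 .
$$

Property (b), with (5) and (8), yields

$$
\mathbf E\int_0^\zeta\Delta_t^2\,dt\le C\varepsilon^2.\tag{10}
$$

Let $F$ be one of $b,\sigma,f,l$, and put

$$
e^F_t=1_{\{t<\zeta\}}F(\hat\theta_t)-F(t,X_t,Y_t,Z_t,u_t),\qquad t\le T.
$$

By (3) and (4), $|e^F_t|\le C\Delta_t$ for $t<\zeta$, and $|e^F_t|\le C\Theta$ for $t\ge\zeta$. Hence (8) and (10) give

$$
\mathbf E\int_0^T|e^F_t|^2dt\le C\varepsilon^2.\tag{11}
$$

*The terminal condition.* By the Cauchy–Schwarz inequality and (8),

$$
\Big\|\int_{T\wedge\zeta}^\zeta w(\hat\theta_t)^{1/2}dt\Big\|_2^2\le\mathbf E\Big[|\zeta-T|\int_0^\zeta w(\hat\theta_t)\,dt\Big]\le C\varepsilon^2.\tag{12}
$$

Moreover, $|\sigma(\hat\theta_t)|\le C(\Theta+\Delta_t)$, so $\mathbf E\int_{T\wedge\zeta}^\zeta|\sigma(\hat\theta_t)|^2dt\le C\varepsilon^2$. Consequently $\|X_\zeta-X_T\|_2\le C\varepsilon$.

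The martingale part of $Y$ is bounded in $L^2$, and so

$$
Y_T-\varphi(X_T)=\mathbf E\Big[Y_\zeta-\varphi(X_T)+\int_{T\wedge\zeta}^\zeta f(\hat\theta_t)\,dt\ \Big|\ \mathcal G_T\Big].
$$

By (9) and (12), this has $L^2$-norm at most $C\varepsilon$. With (9) and (11), we get $\|R\|_2\le C\varepsilon$.

*The cost.* By (b), $\mathbf E\int_0^\zeta l(\hat\theta_t)\,dt=\mathbf E\int_0^Tl(\theta_t)\,dt$. By (11) and (12), the running cost in $\widehat J$ differs from this number by at most $C\varepsilon$. The terms with $g$ and $h$ are handled by (9) and the bound on $X_\zeta-X_T$. Lemma 3 is proved.

## 4. The upper bounds

It remains to move the jumps of the control to the grid. The process $Z$ need not be changed.

**Theorem 1.** *Assume that $U$ is compact and that (3) and (4) hold. Then for every $N\ge1$,*

$$
0\le V_N-V\le CN^{-1/4}.
$$

*If, in addition, $\sigma$ does not depend on $v$, then*

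$$
0\le V_N-V\le CN^{-1/3}.
$$

*The constant depends only on $L$, $T$, and the dimensions.*

*Proof.* Fix $v\in\mathcal U$ and take $(X,Y,Z,u)$ from Lemma 3. Put $\bar u_t=u_{t_i}$ on $[t_i,t_{i+1})$. The set of times at which $\bar u\ne u$ has measure at most $\delta K$. On this set, replacing $u$ by $\bar u$ changes each of $b,\sigma,f,l$ by at most $2L^2$.

Thus $(X,Y,Z,\bar u)$ is an approximate solution. Its cost exceeds the previous one by at most $C\delta\,\mathbf EK$. Its residual exceeds the previous one by at most $C\delta K+C(\delta K)^{1/2}$, where the second term comes from $\sigma$ alone. Lemmas 1 and 3 give

$$
V_N\le J(v)+C\Big(\varepsilon+\frac\delta{\varepsilon^2}+\frac{\sqrt\delta}\varepsilon\Big),
$$

and the last term is absent when $\sigma$ does not depend on $v$.

Choose $\varepsilon=N^{-1/4}$ in the first case and $\varepsilon=N^{-1/3}$ in the second, and take the infimum over $v$. The theorem is proved.

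## 5. The lower bounds

From now on $T=5$, $d=m=1$, and $g=h=\varphi=0$. The control is

$$
v=(\alpha,\gamma)\in U=[0,1]\times[-1,1].
$$

Superscripts on $x$ denote components, and all forward components start from $0$.

Fix a smooth function $\beta$ supported in $(0,1)$, with $0\le\beta\le2$ and $\int\beta=1$. Put

$$
\beta_j(t)=\beta(t-j),\qquad \varsigma(t)=\int_0^t(\beta_1(s)-\beta_3(s))\,ds.
$$

Then $0\le\varsigma\le1$, $\varsigma=1$ on $[2,3]$, and $\varsigma=0$ outside $[1,4]$.

Every example contains the equations

$$
dx^1_t=dW_t,\qquad dy_t=-\Lambda\beta_4(t)\gamma_t\,dt+z_t\,dW_t,\qquad y_5=0,\tag{13}
$$

where the constant $\Lambda$ is fixed below. For every control, $|y|\le\Lambda$, and $y$ is a martingale on $[0,4]$.

For use in Section 7, we fix an arbitrary event $A\in\mathcal F_1$ of positive probability. We write $\mathbf P_A$ and $\mathbf E_A$ for probability and expectation conditional on $A$. This conditioning preserves martingales after time $1$, and no constant below depends on $A$. For $\eta\in(0,1]$ put

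$$
D_t=x^1_t+y_t,\qquad I(v)=\mathbf E_A\int_2^3\beta_2(t)\cos(D_t/\eta)\,dt .
$$

Then $|I(v)|\le1$, and $dD_t=(1+z_t)\,dW_t$ on $[2,3]$.

Choose a continuous $2\pi$-periodic function $F$ with mean zero that equals $1$ wherever $\cos\ge-3/4$. Let $G$ be periodic with $G''=F$. Define

$$
C_1=\sup|F|+4\sup|G|,\qquad\Lambda=\sqrt{30C_1},\qquad c_0=\frac1{10C_1}.
$$

We first show that short bursts of volatility keep $D$ near the troughs of the cosine.

**Lemma 4.** *Let $M\ge\sqrt{60C_1}$. There is a control $v^*=(\alpha,\gamma)\in\mathcal U$ such that $\alpha$ takes only the values $0$ and $1$ and vanishes outside $[2,3]$, and*

$$
z=M\alpha,\qquad y_t=M\int_0^t\alpha_s\,dW_s\quad(t\le4),\qquad
\mathbf E_A\int_2^3\alpha_t\,dt\le\frac{C_1}{M^2},\qquad I(v^*)\le-\frac25 .
$$

*Proof.* We construct $y=M\int\alpha\,dW$ forward in time. At time $2$, start with $\alpha=0$ if $\cos(D_2/\eta)\le-3/4$, and with $\alpha=1$ otherwise. Switch from $0$ to $1$ when $\cos(D/\eta)$ rises to $-1/2$. Switch from $1$ to $0$ when it falls to $-3/4$. Between two switches, $W$ must move by a fixed positive amount, so the switching times do not accumulate.

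Let $\tau$ be the minimum of $3$ and the first time at which $|y|=\Lambda$. Put $\alpha=0$ from $\tau$ on. Put $\gamma=y_3/\Lambda$ on $[4,5]$ and $\gamma=0$ before. The solution of (13) is then the constructed process on $[0,4]$, and $z=M\alpha$.

The Itô formula for $\eta^2G(D/\eta)$ gives

$$
\mathbf E_A\int_2^\tau(1+z_t)^2F(D_t/\eta)\,dt\le4\sup|G|.
$$

When $\alpha=1$ we have $F(D/\eta)=1$, and when $\alpha=0$ we have $z=0$. Hence $(1+M)^2\,\mathbf E_A\int_2^3\alpha_t\,dt\le C_1$.

It follows that $\mathbf E_Ay_3^2\le C_1$, and so $\mathbf P_A(\tau<3)\le1/30$. Before $\tau$, we have $\cos(D/\eta)\le-1/2$ whenever $\alpha=0$. Therefore

$$
I(v^*)\le-\frac12+\frac32\Big(\frac{2C_1}{M^2}+\frac1{30}\Big)\le-\frac25 .
$$

Lemma 4 is proved.

The next lemma limits what a piecewise constant control can achieve.

**Lemma 5.** *Let $v\in\mathcal U_N$, let $\alpha_*\in(0,1)$, and let $\tau$ be a stopping time with values in $[2,3]$. Put*

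$$
a=\mathbf E_A\int_2^\tau1_{\{\alpha_t>\alpha_*\}}\,dt,\qquad
q=\mathbf E_A\int_2^\tau1_{\{\alpha_t\le\alpha_*\}}z_t^2\,dt .
$$

*Then, with a constant $C_2$ depending only on $\beta$,*

$$
|I(v)|\le\mathbf P_A(\tau<3)+4\sqrt q+2q+\Big(2+\frac{8\eta^2}\delta\Big)a+C_2\eta^2.\tag{14}
$$

*Proof.* Let $\mathcal A=\{t\in[2,\tau]:\alpha_t>\alpha_*\}$ and $\mathcal Q=[2,\tau]\setminus\mathcal A$. All components of $\mathcal A$, except at most two, have length at least $\delta$. Hence $\mathcal Q$ consists of at most $|\mathcal A|/\delta+3$ intervals.

The process $\Phi_t=-2\eta^2\beta_2(t)\cos(D_t/\eta)$ is bounded by $4\eta^2$. Its martingale part is square integrable, and its drift is

$$
\beta_2(t)(1+z_t)^2\cos(D_t/\eta)-2\eta^2\beta_2'(t)\cos(D_t/\eta).
$$

We integrate the adapted process $1_{\mathcal Q}$ against $d\Phi$. Each interval of $\mathcal Q$ contributes at most $8\eta^2$ in absolute value. Thus

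$$
\Big|\mathbf E_A\int_{\mathcal Q}\beta_2(t)(1+z_t)^2\cos(D_t/\eta)\,dt\Big|\le\frac{8\eta^2}\delta\,a+C_2\eta^2 .
$$

Replacing $(1+z)^2$ by $1$ changes the left side by at most

$$
2\,\mathbf E_A\int_{\mathcal Q}(2|z_t|+z_t^2)\,dt\le4\sqrt q+2q .
$$

The sets $\mathcal A$ and $(\tau,3]$ contribute at most $2a$ and $\mathbf P_A(\tau<3)$ to $|I(v)|$. Lemma 5 is proved.

**Theorem 2.** *There are constants $L,c>0$ such that, for every $N\ge1$, there exist smooth problems satisfying (3) and (4) with this $L$, with linear state equations and with $H$ affine in $v$, as follows.*

(i) *A problem with $n=2$, in which $l$ is independent of $v$ and convex in $z$, such that*

$$
V_N-V\ge cN^{-1/4}.
$$

(ii) *A problem with $n=1$ and $x=W$, such that*

$$
V_N-V\ge cN^{-1/3}.
$$

*Proof.* Let $\iota$ be a smooth bounded function with bounded derivative such that $\iota(y)=y$ for $|y|\le\Lambda$. Along every trajectory, $\iota(y_t)=y_t$. Put $\chi(s)=\sqrt{1+s^2}-1$. This function is convex and $1$-Lipschitz, and $0\le\chi(s)\le\min(|s|,s^2/2)$.

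In each case we define a running cost $l_\eta$ and write $J_A(v)=\mathbf E_A\int_0^5l_\eta\,dt$. We shall prove that

$$
J_A(v^*)\le-\frac{3\eta}{10},\qquad J_A(v)\ge-\frac\eta{10}\quad\text{for all }v\in\mathcal U_N.\tag{15}
$$

With $A=\Omega$, this gives $V_N-V\ge\eta/5$.

(i) Add to (13) the equation $dx^2_t=\varsigma(t)\alpha_t\,dW_t$, and put

$$
l_\eta=\eta\beta_2(t)\cos\frac{x^1+y}\eta+\kappa\eta\beta_3(t)\,\chi\Big(\frac{x^2}\eta-\iota(y)\Big)+c_0\,\varsigma(t)\chi(z).\tag{16}
$$

Here $\eta=c_1N^{-1/4}$. The constants $\kappa$ and $c_1$ will be chosen independently of $N$. Conditions (3) and (4) hold uniformly in $\eta\in(0,1]$.

Take $v^*$ from Lemma 4 with $M=1/\eta$, which is allowed if $c_1$ is small. Then $x^2=\eta y$ on $[0,4]$, so the second term of (16) vanishes. The third contributes at most $c_0\chi(M)C_1/M^2\le\eta/10$. This proves the first inequality in (15).

Now let $v\in\mathcal U_N$. We may assume that $J_A(v)\le0$. The process $\xi=x^2/\eta-y$ is a martingale on $[1,4]$, so $\chi(\xi)$ is a submartingale. Since $I(v)\ge-1$, we obtain

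$$
\mathbf E_A\chi(\xi_3)\le\frac1\kappa,\qquad\mathbf E_A\int_2^3\chi(z_t)\,dt\le\frac\eta{c_0}.\tag{17}
$$

Put $\bar z=\alpha/\eta$, so that $d\xi=(\bar z-z)\,dW$ on $[2,3]$. Let $\tau$ be the minimum of $3$ and the first time $t\ge2$ at which $|\xi_t|\ge1$. We have $\chi(1)\ge1/3$, and $\chi''\ge1/3$ on $[-1,1]$. The Doob inequality and the Itô formula therefore give

$$
\mathbf P_A(\tau<3)\le\frac3\kappa,\qquad\mathbf E_A\int_2^\tau(\bar z_t-z_t)^2dt\le\frac6\kappa.\tag{18}
$$

For all $\bar z\ge0$ and $z\in\mathbf R$,

$$
\bar z^2\le4(\bar z-z)^2+8(1+\bar z)\chi(z).\tag{19}
$$

Indeed, the first term suffices when $|z|\le\bar z/2$. Otherwise $\chi(z)\ge\chi(\bar z/2)\ge\bar z^2/(8+2\bar z)$.

Where $\alpha\le\alpha_*$, inequality (19) gives

$$
z^2\le10(\bar z-z)^2+16(1+\alpha_*/\eta)\chi(z).
$$

Where $\alpha>\alpha_*$, it gives

$$
\alpha_*^2/\eta^2\le4(\bar z-z)^2+16\chi(z)/\eta .
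$$

By (17) and (18), the quantities of Lemma 5 satisfy

$$
q\le\frac{60}\kappa+\frac{16(\eta+\alpha_*)}{c_0},\qquad
a\le\frac{\eta^2}{\alpha_*^2}\Big(\frac{24}\kappa+\frac{16}{c_0}\Big).
$$

Note that $\eta\le c_1$ and $\eta^4/\delta=c_1^4/5$. Choose $\kappa$ large, then $\alpha_*$ small, and then $c_1$ small. The right side of (14) is then at most $1/10$ for every $N$. Hence $J_A(v)\ge\eta I(v)\ge-\eta/10$, and (15) is proved.

(ii) Let $\psi$ be smooth and compactly supported, with $0\le\psi(s)\le s^2$ and $\psi(1)=1$. We use system (13) alone, with $\eta=c_1N^{-1/3}$ and

$$
l_\eta=\eta\beta_2(t)\cos\frac{x^1+y}\eta+\kappa\eta\beta_3(t)\,\iota(y)^2+\varsigma(t)\,\alpha\,\big[c_0-\kappa\psi(\sqrt\eta\,z)\big].\tag{20}
$$

Again (3) and (4) hold uniformly in $\eta$. The second term charges the quadratic variation of $y$. The third refunds this charge when $\alpha=1$ and $z=\eta^{-1/2}$.

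Take $v^*$ with $M=\eta^{-1/2}$, which is allowed if $c_1$ is small. The second term of (20) contributes

$$
\kappa\eta\,\mathbf E_Ay_3^2=\kappa\,\mathbf E_A\int_2^3\alpha_t\,dt,
$$

and the term with $\psi$ cancels it exactly. Hence $J_A(v^*)\le-2\eta/5+c_0C_1\eta=-3\eta/10$.

For an arbitrary control, the Itô isometry gives

$$
\mathbf E_A\int_3^4\beta_3(t)y_t^2\,dt\ge\mathbf E_A\int_1^4\Big(\int_t^4\beta_3(s)\,ds\Big)z_t^2\,dt\ge\mathbf E_A\int_1^4\varsigma(t)z_t^2\,dt .
$$

Since $\psi(\sqrt\eta\,z)\le\eta z^2$, it follows that

$$
J_A(v)\ge\eta I(v)+\mathbf E_A\int_2^3\big[\kappa\eta(1-\alpha_t)z_t^2+c_0\alpha_t\big]dt.\tag{21}
$$

Let $v\in\mathcal U_N$ satisfy $J_A(v)\le0$. Apply Lemma 5 with $\tau=3$ and $\alpha_*=1/2$. By (21),

$$
q\le\frac2\kappa,\qquad a\le\frac{2\eta}{c_0}.
$$

Now $\eta^3/\delta=c_1^3/5$. For $\kappa$ large and then $c_1$ small, (14) gives $|I(v)|\le1/10$. By (21), $J_A(v)\ge-\eta/10$. The theorem is proved.

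**Remark.** In example (i), the Hamiltonian is jointly concave in $(z,v)$. No trajectory leaves the region $|y|\le\Lambda$. On that region, deleting the cosine from (16) makes the Hamiltonian concave in $(x,y,z,v)$, as the sufficient condition of [1] requires. The deleted term has amplitude at most $2\eta=O(N^{-1/4})$.

## 6. Model without dependence on $z$

If $\sigma$ may be nonlinear in the control, a running cost depending only on $(t,x,y)$ already forces the order $1/4$.

**Theorem 3.** *There are constants $L,c>0$ such that, for every $N\ge1$, there is a smooth problem satisfying (3) and (4) with this $L$, with $n=3$, $f=f(t,v)$, and $l=l(t,x,y)$, for which $V_N-V\ge cN^{-1/4}$.*

*Proof.* Let $\psi_1$ be smooth, with $\psi_1=0$ on $[0,1/2]$ and $\psi_1(1)=1$. Add to (13) the equations

$$
dx^2_t=\varsigma(t)\psi_1(\alpha_t)\,dW_t,\qquad dx^3_t=\varsigma(t)\alpha_t\,dW_t .
$$

With $\eta=c_1N^{-1/4}$, put

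$$
l_\eta=\eta\beta_2(t)\cos\frac{x^1+y}\eta+\eta\beta_3(t)\Big[\kappa\chi\Big(\frac{x^2}\eta-\iota(y)\Big)+c_0\chi\Big(\frac{x^3}\eta\Big)\Big].\tag{22}
$$

We again prove (15). For $v^*$ with $M=1/\eta$, we have $x^2=x^3=\eta y$ on $[0,4]$. Thus

$$
J_A(v^*)\le-\frac{2\eta}5+\frac{\eta c_0C_1}2\le-\frac{3\eta}{10}.
$$

Let $v\in\mathcal U_N$ satisfy $J_A(v)\le0$, and put $\xi=x^2/\eta-y$. As in (17),

$$
\mathbf E_A\chi(\xi_3)\le\frac1\kappa,\qquad \mathbf E_A\chi(x^3_3/\eta)\le\frac1{c_0}.
$$

Fix $\Gamma>0$. Let $\tau$ be the minimum of $3$ and the first time $t\ge2$ at which $|\xi_t|\ge1$ or $|x^3_t|\ge\Gamma\eta$. Take $\alpha_*=1/2$. Where $\alpha\le1/2$, we have $d\xi=-z\,dW$. The argument for (18) gives

$$
\mathbf P_A(\tau<3)\le\frac3\kappa+\frac1{c_0\chi(\Gamma)},\qquad q\le\frac6\kappa .
$$

Moreover,

$$
\frac a4\le\mathbf E_A\int_2^\tau\alpha_t^2\,dt=\mathbf E_A\big[|x^3_\tau|^2-|x^3_2|^2\big]\le\Gamma^2\eta^2 .
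$$

Choose $\kappa$ and $\Gamma$ large, and then $c_1$ small. By (14), $|I(v)|\le1/10$, and so $J_A(v)\ge\eta I(v)\ge-\eta/10$. The theorem is proved.

## 7. Lower bounds for a single problem

The running costs above depend on $N$. We now combine them, letting an initial observation of $W$ select the scale.

**Theorem 4.** *Let $(\omega_N)$ be any positive sequence tending to $0$. There is a smooth problem such that*

$$
V_N-V\ge\omega_NN^{-1/4}\quad\text{for infinitely many }N.
$$

*There is also a smooth problem, with $\sigma$ independent of $v$, such that*

$$
V_N-V\ge\omega_NN^{-1/3}\quad\text{for infinitely many }N.
$$

*In both problems the state equations can be taken linear and $H$ affine in $v$. Alternatively, the first problem can be taken with $f$ and $l$ independent of $z$.*

*Proof.* Take one of the families (16), (20), (22), and let $r\in\{1/4,1/3\}$ be its exponent. Its state equations do not depend on $\eta$. Add the component

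$$
dx^0_t=\beta_0(t)\,dW_t,
$$

which is constant after time $1$. The events $A_j=\{x^0_1\in[2j,2j+1]\}$, $j\ge1$, belong to $\mathcal F_1$ and have positive probability. Choose $N_1<N_2<\cdots$ such that $\omega_{N_j}\le c_1\mathbf P(A_j)/5$, and put $\eta_j=c_1N_j^{-r}$.

Let $(\vartheta_j)_{j\ge1}$ be a smooth, locally finite partition of unity on $\mathbf R$ with $\vartheta_j=1$ on $[2j,2j+1]$ and with $\sum_j|\vartheta_j'|$ bounded. Put

$$
l=\sum_j\vartheta_j(x^0)\,l_{\eta_j}.
$$

In each family, $|l_\eta-l_{\eta'}|$ is bounded uniformly in all variables and in $\eta,\eta'\in(0,1]$. For (20) this is immediate. For (16) and (22) it follows from

$$
\big|\eta\chi(s/\eta-s')-|s|\big|\le\eta(1+|s'|).
$$

Hence $\partial l/\partial x^0=\sum_j\vartheta_j'\,(l_{\eta_j}-l_{\eta_1})$ is bounded. The new problem is therefore smooth, and it has the stated structure.

Let $v\in\mathcal U_{N_j}$, and let $v^*$ be the control of Lemma 4 used for $l_{\eta_j}$. Define $v'=v^*$ on $(1,5]\times A_j$ and $v'=v$ elsewhere. Then $v'\in\mathcal U$.

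The forward state at time $1$ does not depend on the control, and

$$
y_t=\mathbf E\Big[\int_t^5\Lambda\beta_4(s)\gamma_s\,ds\ \Big|\ \mathcal F_t\Big].
$$

Thus, after time $1$, the trajectory of $v'$ coincides with that of $v^*$ on $A_j$ and with that of $v$ off $A_j$. The cost $l$ vanishes before time $1$, and it equals $l_{\eta_j}$ on $A_j$ afterwards. By (15),

$$
J(v)-V\ge J(v)-J(v')=\mathbf P(A_j)\big[J_{A_j}(v)-J_{A_j}(v^*)\big]\ge\frac{\mathbf P(A_j)\,\eta_j}5\ge\omega_{N_j}N_j^{-r}.
$$

It remains to take the infimum over $v\in\mathcal U_{N_j}$. The theorem is proved.
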